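# M-SHINE: Sharing a Multisecant Estimate from the Forward Pass Gives Hypergradients at the Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

SHINE estimates the hypergradient of a bi-level problem from the quasi-Newton matrix of the forward pass. Its convergence theorems give no rate, and for Deep Equilibrium Models they assume that the forward pass converges. We show that its Outer Problem Awareness updates converge only linearly on a three-dimensional example. We then introduce a multisecant variant that converges globally and superlinearly when the Jacobian is Lipschitz and uniformly nonsingular on a level set, without contractivity or monotonicity. Suppose that the singular values of the identity minus the Jacobian at the root are dominated by a regularly decaying sequence $(\sigma_i)$, and let $N_\sigma(\varepsilon)$ be the least $N$ with $\sigma_1\cdots\sigma_N\le\varepsilon$. The method returns the hypergradient to accuracy $\varepsilon$ after $(1+o(1))N_\sigma(\varepsilon^2)$ oracle calls, uniformly in the dimension. This is optimal among randomized algorithms, including the leading constant. Methods that decouple the two passes need $(2-o(1))N_\sigma(\varepsilon)$ calls, which is $\sqrt2$ times more under geometric decay.

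## 1 Introduction

Hyperparameter optimization (Pedregosa, 2016) and the training of Deep Equilibrium Models (DEQs; Bai et al., 2019) both lead to problems of the form
$$\min_\theta\ \mathcal L(z^\star)\quad\text{subject to}\quad g_\theta(z^\star)=0,\qquad z^\star\in\mathbb R^d. \tag{1}$$
A gradient step on (1) requires a forward pass, which finds $z^\star$, and a backward pass, which solves a linear system with the transposed Jacobian of $g_\theta$.

Ramzi et al. (2022) observed that a quasi-Newton (qN) forward pass already estimates this Jacobian, and their method SHINE reuses the estimate. They prove that the resulting direction tends to the hypergradient in three settings. Their Theorem 2 treats Broyden's method with uniformly linearly independent steps. Theorems 3 and 4 replace that hypothesis by extra updates, called Outer Problem Awareness (OPA). Theorem 3 covers BFGS on strongly convex inner problems with one hyperparameter. Theorem 4 covers general equations, but assumes summable forward errors and bounded inverse qN matrices. Their conclusion raises three questions: the rate of convergence, how to balance the two kinds of updates, and whether convergence of the forward pass can be proved under a hypothesis weaker than contractivity.

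Later work on bi-level optimization obtains rates under strong convexity. The method qNBO (Fang et al., 2025) runs a separate qN process for the backward pass, and its analysis bounds the squared inversion error after $Q$ steps by a term of order $d/Q$. Dong et al. (2025) use inexact Newton steps, and note that a complexity analysis of SHINE is missing.

Explicit superlinear rates are known for the forward pass alone. They are local for Broyden's method (Lin et al., 2021) and global for strongly monotone equations (Jiang and Mokhtari, 2024). For strongly convex minimization, Kumada et al. (2027) obtain much faster global rates, which begin after a number of iterations that grows linearly with $d$. Since $d$ exceeds $10^5$ in large DEQs, we look for bounds that do not involve $d$. The closest result of this kind concerns one linear system with matrix $J$. Moret (1997) bounds the relative GMRES residual after $n$ steps by $\|J^{-1}\|^n$ times the product of the $n$ largest singular values of $I-J$; see also Blechta (2021). Lower bounds for one linear system are known in terms of the condition number (Braverman et al., 2020; Dereziński et al., 2026). None of these results says what can be gained by sharing information between the two passes.

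Our contributions are as follows.

- We show that the original OPA updates do not give superlinear convergence of the hypergradient (Proposition 1).
- We propose a variant, M-SHINE, whose convergence follows from assumptions on the problem alone. A single product of singular values bounds the product of its forward and backward residuals (Theorem 1).
- We determine the dimension-free oracle complexity of the hypergradient, with its leading constant, and show that M-SHINE attains it (Theorems 2 and 3).
- We prove that sharing strictly outperforms every decoupled method when the singular values decay geometrically or like a stretched exponential (Section 3).

## 2 Hypergradient Computation with a Shared Multisecant Matrix

### 2.1 M-SHINE: multisecant updates in both passes

**Hypergradient.** Fix $\theta$, and write $g=g_\theta$ and $J=\partial_z g_\theta$. At a root $z^\star$ where $J$ is invertible, implicit differentiation gives the hypergradient
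$$p^\star=-\nabla\mathcal L(z^\star)^\top J(z^\star)^{-1}\,\partial_\theta g(z^\star). \tag{2}$$
Norms are Euclidean or spectral, and $s_1(A)\ge s_2(A)\ge\cdots$ are the singular values of $A$, padded with zeros. An *oracle call* is one evaluation of $g$, or one product of $J(z)$ or $J(z)^\top$ with a vector.

**The original OPA updates.** SHINE replaces $z^\star$ and $J(z^\star)$ in (2) by the current iterate and qN matrix $B$. OPA adds either BFGS updates in the direction $B^{-1}\partial_\theta g$, or adjoint Broyden updates
$$B\leftarrow B+vv^\top(J-B)/\|v\|^2,\qquad v=B^{-\top}\nabla\mathcal L .$$
When these directions converge, successive updates become nearly redundant.

**Proposition 1 (OPA is not superlinear).** *Let $\theta=0$, $z_0=0$, $B_0=I$, and*
$$g_\theta(x_1,x_2,x_3)=\big(x_1+\theta,\ \tfrac12x_2+\tfrac14\theta,\ x_3+\tfrac12\sin x_3-1\big),\qquad \mathcal L(x)=x_1+\tfrac12x_2 .$$
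*For both BFGS and adjoint Broyden with OPA and full memory, the SHINE direction has error at least $3^{-k-3}$ after $k$ extra updates.*

The proof is in Appendix C. In this example $g_\theta$ is the gradient of a strongly convex function and $z-g_\theta(z)$ is a contraction. A superlinear rate therefore requires a change of algorithm.

**M-SHINE.** We make three changes. The forward pass fits all past secants, giving more weight to those taken near the root. It is safeguarded by occasional gradient steps on $\|g\|^2$. The extra updates come last, and each one preserves the adjoint secant conditions imposed before it. Write
$$g_n=g(z_n),\qquad \rho_n=\|g_n\|/\|g_0\| .$$

**Algorithm 1 (M-SHINE).** The inputs are $z_0$, the constant $\kappa$ of Assumption 1 below, and a tolerance $\varepsilon\in[0,1)$. Set $B_0=I$.

*Forward pass.* For $n=0,1,\dots$, while $\rho_n>\varepsilon$:

1. Let $u_n$ be the unit vector in the direction $-B_n^{-1}g_n$, or a unit null vector of $B_n$ if $B_n$ is singular. Set $t_n=\|B_nu_n\|$ and $\alpha_n=\|g_n\|/\max\{t_n,1/(2\kappa)\}$.
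2. Evaluate $g_n^+=g(z_n+\alpha_nu_n)$ and set $y_n=(g_n^+-g_n)/\alpha_n$.
3. If $t_n\ge1/(2\kappa)$ and $\|g_n^+\|\le\|g_n\|/2$, *accept* the step and set $z=z_n+\alpha_nu_n$. Otherwise *reject* it and set $z=z_n$.
4. While $\|g(z)\|>\|g_0\|/(n+2)^2$, replace $z$ by $z-J(z)^\top g(z)/(2\kappa^2)$. Then set $z_{n+1}=z$.
5. Set $B_{n+1}=\arg\min_X\ \|X-I\|_F^2+\sum_{k\le n}\|Xu_k-y_k\|^2/\rho_k$.

*Extra updates.* At the final index $n$, put $\hat J=J(z_n)$, $\ell=\nabla\mathcal L(z_n)$, $B_{n,0}=B_n$, $w_0=0$ and $\delta_{n,0}=1$. If $\ell=0$, return $z_n$ and the direction $0$. Otherwise, for $m=0,1,\dots$, while $\delta_{n,m}>\varepsilon$:

6. Let $v_m=B_{n,m}^{-\top}\ell$, or a nonzero null vector of $B_{n,m}^\top$ if that matrix is singular. Compute $\hat J^\top v_m$.
7. Set $B_{n,m+1}=B_n+Q_{m+1}(\hat J-B_n)$, where $Q_{m+1}$ is the orthogonal projector onto $V_{m+1}=\operatorname{span}(v_0,\dots,v_m)$.
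8. Let $w_{m+1}$ minimize $\|\hat J^\top w-\ell\|/\|\ell\|$ over $w\in V_{m+1}$, and let $\delta_{n,m+1}$ be the minimum.

Return $z_n$ and $p^{(n,m)}=-w_m^\top\partial_\theta g(z_n)$.

An accepted step is the usual step $-B_n^{-1}g_n$. When the matrices $B_{n,m}$ are invertible, the output is a linear combination of their SHINE directions. Let $G_n$ be the number of gradient steps in the first $n$ iterations. The algorithm makes $1+n+m+2G_n$ oracle calls, and uses $\nabla\mathcal L$ and $\partial_\theta g$ once each. Every $B_{n,m}$ differs from $I$ by a matrix of rank at most $n+m$.

**Relationship to earlier methods.** The ingredients are classical. Weighted least-squares secant updates go back to Vanderbilt and Louie (1984) and Johnson (1988), and gradient safeguards to Powell (1970). Step 7 combines the adjoint secant condition of Schlenkrich et al. (2010) with the projected updates of Gay and Schnabel (1978). The extra updates are a form of the "refine" strategy of Ramzi et al. (2022). They are also close to GMRES with a qN preconditioner; compare Morales and Nocedal (2000) and Griewank et al. (2007). What is new is the joint analysis of the two passes and the proof of optimality.

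### 2.2 Global convergence to the true gradient

Fix $\kappa\ge5$ and let $\Omega=\{z:\|g(z)\|\le\|g(z_0)\|\}$. The maps $(\theta,z)\mapsto g_\theta(z)$ and $\mathcal L$ are $C^1$.

**Assumption 1 (Nonsingular inner problem).** $J$ is $\kappa$-Lipschitz and $0<\|g(z_0)\|\le\kappa$. For $z\in\Omega$, we have $\|J(z)\|\le\kappa$ and $\|J(z)^{-1}\|\le\kappa$.

**Assumption 2 (Smooth outer problem).** On $\Omega$, the maps $\nabla\mathcal L$ and $\partial_\theta g$ are $\kappa$-Lipschitz and bounded by $\kappa$.

**Remark.** Nothing is assumed about the iterates or the qN matrices, which may be singular. The bounds on $J$ and $J^{-1}$ hold, for a suitable $\kappa$, when $z-g(z)$ is a contraction or $g$ is Lipschitz and strongly monotone. They also allow indefinite Jacobians. The algorithm never leaves the ball of radius $6\kappa\|g(z_0)\|$ around $z_0$, so the assumptions are needed only there.

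**Theorem 1 (Global convergence and joint rate).** *Under Assumptions 1 and 2, run the forward pass with $\varepsilon=0$. There is a constant $C$, bounded by a fixed power of $\kappa$, such that the following hold.*

*(i) The iterates either reach a root $z^\star$ or converge to one q-superlinearly. Moreover,*
$$\|z_n-z^\star\|\le C\rho_n,\qquad \rho_n\le(n+1)^{-2},\qquad G_n\le1+16\kappa^4\log(n+1).$$

*(ii) After $n$ iterations and $m$ extra updates, $\|p^{(n,m)}-p^\star\|\le C(\rho_n+\delta_{n,m})$.*

*(iii) After $n\ge1$ iterations and $m\ge0$ extra updates, for every integer $0\le r\le n$,*
$$\rho_{n-1}\,\delta_{n,m}\ \le\ C^{\,n+m}\prod_{i=1}^{n+m-2r-G_n-3}\Big(s_i\big(I-J(z^\star)\big)+\rho_r^{1/4}\Big), \tag{3}$$
*where an empty product equals $1$.*

*Proof outline.* Adding one coordinate for each secant turns step 5 into exact interpolation of a linear map. We compute in two ways the volume spanned by the lifted steps. This shows that the forward pass either reduces the residual or removes large singular values from the error of $B_n$. A second volume identity bounds $\delta_{n,m}$ by the singular values that remain. Appendix A.1–A.4 gives the complete proof.

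The product in (3) runs once through the singular values. Applying Moret's bound separately to the two passes would restart it at $s_1$. This difference is the benefit of sharing.

### 2.3 Optimality

**Assumption 3 (Spectral decay).** At every root $z^\star$, we have $s_i(I-J(z^\star))\le\kappa\sigma_i$ for all $i$. Here $1\ge\sigma_1\ge\sigma_2\ge\dots>0$, $\sigma_i\to0$, and $\log(1/\sigma_{2i})=O(\log(1/\sigma_i))$.

The last condition holds for $\sigma_i=i^{-a}$ and for $\sigma_i=\exp(-ci^b)$, with any $a,b,c>0$. Let $\mathcal P(\kappa,\sigma)$ be the class of problems, in all dimensions, that satisfy Assumptions 1–3. Define
$$N_\sigma(\varepsilon)=\min\{N:\sigma_1\cdots\sigma_N\le\varepsilon\}.$$
Below, $o(1)$ refers to $\varepsilon\to0$ and depends only on $\kappa$ and $\sigma$.

**Theorem 2 (Complexity of M-SHINE).** *On every problem in $\mathcal P(\kappa,\sigma)$, Algorithm 1 with tolerance $\varepsilon/(2C)$ returns a root and its hypergradient, both to accuracy $\varepsilon$, after at most*
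$$(1+o(1))\,N_\sigma(\varepsilon^2)$$
*oracle calls. Its forward pass uses at most $(1+o(1))N_\sigma(\varepsilon)$ calls. The algorithm does not need to know $\sigma$.*

*Proof outline.* We first apply (3) with $m=0$ to show that $\rho_r$ decays quickly. The term $\rho_r^{1/4}$ is then negligible even when $r$ is a small fraction of the total count. The details are in Appendix A.5.

We say that a randomized algorithm performs a task with $N$ calls if, on every problem in $\mathcal P(\kappa,\sigma)$, it stops within $N$ calls with a correct answer with probability at least $1/2$.

A method is *decoupled* if it consists of a root finder, which returns $z$, followed by a linear solver. The solver sees only $\nabla\mathcal L(z)$ and its own products with $J(z)$ and $J(z)^\top$. It returns $w$, and the estimate is $-w^\top\partial_\theta g(z)$. Standard approximate implicit differentiation at one value of $\theta$ has this form, whichever solvers it uses.

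**Theorem 3 (Lower bounds).** *To reach accuracy $\varepsilon$ on $\mathcal P(\kappa,\sigma)$:*

*(i) every randomized algorithm needs $(1-o(1))N_\sigma(\varepsilon^2)$ calls for the hypergradient;*

*(ii) every randomized algorithm needs $(1-o(1))N_\sigma(\varepsilon)$ calls for the root;*

*(iii) every randomized decoupled method needs $(2-o(1))N_\sigma(\varepsilon)$ calls to return both.*

*These bounds already hold for scalar $\theta$, strongly convex quadratic inner problems, and known $\mathcal L$ and $\partial_\theta g$.*

*Proof outline.* We construct a random Jacobian for which the $k$-th answer has a new component of size roughly $\sigma_k$, whatever the query. This gives a lower bound on the volume of the unresolved parts of several solutions. A scalar hypergradient can involve two unrelated entries of $J^{-1}$, which accounts for the square in $\varepsilon^2$. Appendix B gives the complete proof.

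## 3 Results for Specific Spectra

By Theorems 2 and 3, a hypergradient of accuracy $\varepsilon$ costs as much, to leading order, as a root of accuracy $\varepsilon^2$. Equivalently, the optimal hypergradient error with a budget of $N$ calls is $(\sigma_1\cdots\sigma_N)^{1/2+o(1)}$. The table gives leading terms of the worst-case costs, with $L=\log(1/\varepsilon)$.

| $\sigma_i$ | Root alone, $N_0$ | M-SHINE (optimal) | Any decoupled method |
|---|---|---|---|
| $i^{-a}$ | $L/(a\log L)$ | $2N_0$ | $\ge2N_0$ |
| $e^{-ci}$ | $\sqrt{2L/c}$ | $\sqrt2\,N_0$ | $\ge2N_0$ |
| $e^{-ci^b}$ | $((1+b)L/c)^{1/(1+b)}$ | $2^{1/(1+b)}N_0$ | $\ge2N_0$ |

Under polynomial decay, no form of sharing improves on twice the cost of the forward pass. As $b$ grows, the relative price of the hypergradient tends to zero. In every case M-SHINE uses $o(L)$ calls, whereas the original OPA methods need $\Omega(L)$ on the example of Proposition 1.

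**Logistic regression.** With design matrix $X$, summed logistic loss and penalty $\theta\|z\|^2$, let $g$ be the gradient of the training objective divided by $2\theta$. Then $s_i(I-J)\le s_i(X)^2/(8\theta)$, so the relevant spectrum is that of the data.

**Deep Equilibrium Models.** For $g(z)=z-f_\theta(z)$, the matrix $I-J(z^\star)$ is the Jacobian of the layer at equilibrium. Its leading singular values may be much larger than one.

## 4 Conclusion and Discussion

A multisecant version of SHINE converges globally without contractivity, and its hypergradient has the best possible dimension-free rate. This also answers the question of balancing the updates: in the worst case, no schedule improves to leading order on making all extra updates at the end.

The guarantees concern M-SHINE, and Proposition 1 shows that its rate fails for the original updates. The analysis assumes exact arithmetic, full memory, vector-Jacobian products and a known $\kappa$. It treats one value of $\theta$, and the dependence on $\kappa$ has not been optimized. We report no experiments. Limited memory and the reuse of matrices across outer iterations remain open.

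## A Proofs of M-SHINE Convergence

Write $\pi_j(A)=s_1(A)\cdots s_j(A)$, with $\pi_0=1$. If $A$ has $j$ columns, put $\operatorname{vol}(A)=\det(A^\top A)^{1/2}=\pi_j(A)$. We use the following standard facts (see Horn and Johnson, 1991, Chapter 3).

- $\pi_j(AB)\le\pi_j(A)\pi_j(B)$, and $s_i(ABE)\le\|A\|\,s_i(B)\,\|E\|$.
- $s_{i+k}(A+B+E)\le s_i(A)+\|E\|$ if $\operatorname{rank}B\le k$.
- $\operatorname{vol}[A,B]=\operatorname{vol}(A)\operatorname{vol}(PB)$, where $P$ projects orthogonally onto $(\operatorname{range}A)^\perp$. In particular, a volume is at most the product of the column norms.
- If $A$ has at least $j$ columns, $\pi_j(A)$ is the maximum of $\operatorname{vol}(AO)$ over matrices $O$ with $j$ orthonormal columns.

### A.1 The safeguard

**Lemma 1.** *The loops in step 4 terminate, $(\rho_n)$ is nonincreasing, $\rho_n\le(n+1)^{-2}$, and $G_n\le1+16\kappa^4\log(n+1)$. For $k\le n$,*
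$$\|z_k-z_n\|\le4\kappa\|g_k\|\le4\kappa^2\rho_k .$$
*Consequently the iterates reach or converge to a root $z^\star$, and $\|z_k-z^\star\|\le4\kappa^2\rho_k$.*

*Proof.* Consider a gradient step $z'=z-\beta D$ from $z\in\Omega$, where $D=J(z)^\top g(z)$ and $\beta=1/(2\kappa^2)$. We have
$$\|g(z)-\beta J(z)D\|^2\le\|g(z)\|^2-\beta\|D\|^2 .$$
The Taylor remainder has norm at most $\kappa\beta^2\|D\|^2/2\le\beta\|D\|^2/(4\|g(z)\|)$. Since $\|D\|\ge\|g(z)\|/\kappa$,
$$\|g(z)\|-\|g(z')\|\ \ge\ \frac{\beta\|D\|^2}{4\|g(z)\|}\ \ge\ \frac{\|z'-z\|}{4\kappa}\ \ge\ \frac{\|g(z)\|}{8\kappa^4}.$$
Thus the loops terminate and the claims on $\rho_n$ hold. The last of the $G_n$ gradient steps starts at a relative residual above $(n+1)^{-2}$. Hence $\exp(-(G_n-1)/(8\kappa^4))>(n+1)^{-2}$, which bounds $G_n$.

An accepted step has length at most $2\kappa\|g_k\|$ and lowers $\|g\|$ by at least $\|g_k\|/2$. So every move, of either kind, has length at most $4\kappa$ times the decrease of $\|g\|$. Summing gives the distance bound. ∎

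### A.2 The forward pass

Fix $n\ge1$ with $\rho_{n-1}>0$, and let $\hat J=J(z_n)$. For $k<n$ put $\nu_k=\hat Ju_k-y_k$. Lemma 1 and $\alpha_k\le2\kappa\|g_k\|$ give
$$\|\nu_k\|\le\kappa\big(\|z_k-z_n\|+\alpha_k/2\big)\le5\kappa^3\rho_k. \tag{4}$$
Let $\iota:\mathbb R^d\to\mathbb R^{d+n}$ be the inclusion in the first $d$ coordinates, and let $f_0,\dots,f_{n-1}$ be the remaining coordinate vectors. Define
$$\xi_k=\iota u_k+\sqrt{\rho_k}\,f_k,\qquad Z=\Big[I-\hat J,\ \frac{\nu_0}{\sqrt{\rho_0}},\ \dots,\ \frac{\nu_{n-1}}{\sqrt{\rho_{n-1}}}\Big].$$
Then $Z\iota=I-\hat J$ and $Z\xi_k=u_k-y_k$. Since $\sum_k\rho_k\le\pi^2/6$, we have $\|Z\|\le\zeta:=7\kappa^3$.

Let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}(\xi_j:j<k)$. With $U=[u_j]_{j<k}$ and $Y=[y_j]_{j<k}$, the normal equations of step 5 give
$$I-B_k=(U-Y)\big(U^\top U+\operatorname{diag}(\rho_j)_{j<k}\big)^{-1}U^\top .$$
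The matrix inverted here is the Gram matrix of the $\xi_j$. Therefore, for $0\le k\le n$,
$$I-B_k=Z\Pi_k\iota,\qquad B_k-\hat J=Z(I-\Pi_k)\iota. \tag{5}$$
In particular $t_k\le1+\zeta$.

Write $(I-\Pi_k)\xi_k=a_kq_k$ with $a_k>0$ and $\|q_k\|=1$. The $q_k$ are orthonormal. The vector $f_k$ is orthogonal to the ranges of $\Pi_k$ and $\iota$, so
$$\|(I-\Pi_k)\iota u_k\|\le a_k,\qquad a_kZq_k=B_ku_k-y_k. \tag{6}$$
Step 1 always gives $B_ku_k=-t_kg_k/\|g_k\|$. When $t_k\ge1/(2\kappa)$, this means $\alpha_kB_ku_k=-g_k$, and hence
$$g_k^+=-\alpha_ka_kZq_k. \tag{7}$$

**Lemma 2.** *If step $k$ is rejected, then $a_k\ge1/(4\kappa\zeta)$. In all cases, $\rho_{k+1}\le4\kappa\zeta a_k\rho_k$.*

*Proof.* If $t_k<1/(2\kappa)$, then (5) and (6) give $\zeta a_k\ge\|(B_k-\hat J)u_k\|\ge1/(2\kappa)$. If the step is rejected and $t_k\ge1/(2\kappa)$, then (7) gives $\zeta a_k\ge\|g_k\|/(2\alpha_k)\ge1/(4\kappa)$. The last assertion follows for rejected steps from $\rho_{k+1}\le\rho_k$. For accepted steps it follows from (7) and $\|g_{k+1}\|\le\|g_k^+\|$. ∎

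Let $F$ have orthonormal columns spanning $g_0$ and all $g_{k+1}$, $k<n$, such that iteration $k$ contains a gradient step. It has $h\le1+G_n$ columns. By induction, each $g_k$ either lies in $\operatorname{range}F$ or equals $g_j^+$ for an accepted step $j<k$. Define
$$M:\mathbb R^{d+n}\times\mathbb R^h\times\mathbb R^n\to\mathbb R^{d+n},\qquad M(x,c,\eta)=\iota(Zx+Fc)+\sum_{k<n}\sqrt{\rho_k}\,\eta_kf_k .$$
Then $\|M\|\le\zeta+1$.

**Lemma 3 (Trade-off between progress and learning).** *For every $l\ge0$,*
$$\rho_{n-1}\,\pi_l\big((I-\Pi_n)\iota Z\big)\le(8\kappa\zeta^2)^{n-1}\,\pi_{n-1+l}(M).$$

*Proof.* For $j\le n-2$, set $b_j=1$ if step $j$ is rejected, and $b_j=\zeta\alpha_ja_j/\|g_j^+\|$ if it is accepted. In the second case $g_j^+\ne0$ because $\rho_{n-1}>0$, and $b_j\ge1$ by (7). In both cases
$$\frac{a_j}{b_j}\ge\frac{1}{4\kappa\zeta}\,\frac{\rho_{j+1}}{\rho_j}.$$
For rejected steps this is Lemma 2. For accepted steps it follows from $\alpha_j\le2\kappa\|g_j\|$ and $\|g_j^+\|\ge\|g_{j+1}\|$. Thus
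$$\prod_{j\le n-2}\frac{a_j}{b_j}\ge\frac{\rho_{n-1}}{(4\kappa\zeta)^{n-1}}. \tag{8}$$

Let $\Lambda$ be the map on the domain of $M$ that multiplies $(q_j,0,0)$ by $b_j$ for $j\le n-2$ and fixes the orthogonal complement of these vectors. Then $\|\Lambda^{-1}\|\le1$, and $\pi_i(\Lambda)\le\prod_jb_j$ for every $i$.

We claim that for $k\le n-2$ we can write $\xi_k=M\Lambda c_k$ with $\|c_k\|\le2\zeta$. By (5),
$$\xi_k=\iota Z\Pi_k\iota u_k+\sqrt{\rho_k}f_k-t_k\,\iota\frac{g_k}{\|g_k\|}.$$
Each of the first two terms is the image under $M\Lambda$ of a vector of norm at most one. So is $\iota g_k/\|g_k\|$ if $g_k\in\operatorname{range}F$. If instead $g_k=g_j^+$ for an accepted $j<k$, then (7) gives
$$\iota g_k/\|g_k\|=-(b_j/\zeta)\,\iota Zq_j=M\Lambda(-q_j/\zeta,0,0).$$
We can therefore take $\|c_k\|\le2+t_k\le2\zeta$, which proves the claim.

If $l$ exceeds the number of columns of $M$, the left side of the lemma is zero. Otherwise let $O$ have $l$ orthonormal columns. Then
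$$
\begin{aligned}
\Big(\prod_{j\le n-2}a_j\Big)\operatorname{vol}\big((I-\Pi_{n-1})MO\big)
&=\operatorname{vol}[\xi_0,\dots,\xi_{n-2},MO]\\
&=\operatorname{vol}\big(M\Lambda\,[c_0,\dots,c_{n-2},\Lambda^{-1}O]\big)\\
&\le\pi_{n-1+l}(M)\Big(\prod_{j\le n-2}b_j\Big)(2\zeta)^{n-1}.
\end{aligned}
$$
Maximize over $O$ and use (8). This proves the stated bound with $(I-\Pi_{n-1})M$ in place of $(I-\Pi_n)\iota Z$. The latter matrix is obtained from the former by deleting columns and applying $I-\Pi_n$, so its singular values are no larger. ∎

### A.3 The extra updates

Assume $\ell\neq0$ and let $\hat v=\hat J^{-\top}\ell$. Put $V_0=\{0\}$ and $Q_0=0$. Step 6 gives $B_{n,j}^\top v_j=\chi_j\ell$ with $\chi_j\in\{0,1\}$. By step 7, this reads
$$v_j+T(I-Q_j)v_j=\chi_j\hat v,\qquad T=\hat J^{-\top}(B_n-\hat J)^\top. \tag{9}$$
If $v_j\in V_j$, then (9) forces $v_j=\hat v$ and so $\delta_{n,j}=0$. The vectors $v_j$ are therefore linearly independent as long as the updates continue. In particular, there are at most $d$ updates.

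**Lemma 4.** *After $m\ge1$ extra updates,*
$$\delta_{n,m}\le2^{(m+1)/2}\kappa^3\zeta\,(1+\kappa\zeta)^{m-1}\,\pi_{m-1}\big((I-\Pi_n)\iota Z\big).$$

*Proof.* Let $V=[v_j]_{j<m}$ and $V'=[(I-Q_j)v_j]_{j<m}$. The matrix $V'$ equals $V$ times a unit upper triangular matrix. For any invertible $W$, column operations based on (9) give
$$\operatorname{vol}(WV)\operatorname{dist}(W\hat v,WV_m)=\operatorname{vol}[WTV',W\hat v]\le\pi_m(WTW^{-1})\operatorname{vol}(WV)\,\|W\hat v\|.$$
We have $\delta_{n,m}\le\kappa\operatorname{dist}(\hat v,V_m)/\|\ell\|$ and $\|\hat v\|\le\kappa\|\ell\|$. Hence
$$\delta_{n,m}\le\kappa^2\,\|W\|\,\|W^{-1}\|\,\pi_m(WTW^{-1}). \tag{10}$$

By (5), $T=XZ^\top$, where $X=\hat J^{-\top}\iota^\top(I-\Pi_n)$ and $\|X\|\le\kappa$. Put $E=Z^\top X$ and choose $W=(ZZ^\top+\tau^2I)^{1/2}$ with $\tau>0$. Then $R=Z^\top W^{-1}$ has norm at most one, and
$$(WTW^{-1})^\top(WTW^{-1})=R^\top\big(E^\top E+\tau^2X^\top X\big)R .$$
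It follows that $s_i(WTW^{-1})^2\le s_i(E)^2+\tau^2\kappa^2$. Now (10) gives
$$\delta_{n,m}\le\kappa^2\,\frac{\sqrt{\zeta^2+\tau^2}}{\tau}\prod_{i=1}^m\sqrt{s_i(E)^2+\tau^2\kappa^2}.$$
Let $\tau$ decrease to $s_m(E)/\kappa$, which is at most $\zeta$. The last factor divided by $\tau$ stays at most $\sqrt2\kappa$. In the limit,
$$\delta_{n,m}\le2^{(m+1)/2}\kappa^3\zeta\,\pi_{m-1}(E).$$
Finally, $Z\iota=I-\hat J$ implies $\hat J^{-1}Z=Z(I+\iota\hat J^{-1}Z)$. Therefore
$$E^\top=(I-\Pi_n)\iota Z\,(I+\iota\hat J^{-1}Z),$$
and the last factor has norm at most $1+\kappa\zeta$. ∎

### A.4 Proof of Theorem 1

*(i)* After Lemma 1, it remains to show that an infinite run is q-superlinear. The numbers $a_k$ do not depend on the choice of $n>k$, and for $j<k$,
$$a_k\le\|\xi_k-\xi_j\|\le\|u_k-u_j\|+\sqrt{\rho_k}+\sqrt{\rho_j}.$$
Every subsequence of the unit vectors $u_k$ has a convergent subsequence, so $a_k\to0$. Lemma 2 gives $\rho_{k+1}/\rho_k\to0$. Since $\|z_{k+1}-z^\star\|\le4\kappa^2\rho_{k+1}$ and $\rho_k=O(\|z_k-z^\star\|)$, the claim follows.

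*(ii)* The right side of (2), evaluated at $z\in\Omega$, is a product of three bounded Lipschitz maps. Its values at $z_n$ and $z^\star$ thus differ by at most $C\rho_n$. Its value at $z_n$ differs from $p^{(n,m)}$ by at most $\kappa\|w_m-\hat v\|\le\kappa^3\delta_{n,m}$.

*(iii)* Split $M=M_0+M_1+M_2$ as follows. Let $M_0(x,c,\eta)=\iota(I-J(z^\star))\iota^\top x$. Let $M_1$ consist of the columns $\iota F$, together with the columns $\iota\nu_k/\sqrt{\rho_k}$ and $\sqrt{\rho_k}f_k$ for $k<r$. Its rank is at most $2r+G_n+1$. Next,
$$\sum_{k\ge r}\rho_k\le\sum_{j\ge1}\min\{\rho_r,j^{-2}\}\le\int_0^\infty\min\{\rho_r,x^{-2}\}\,dx=2\sqrt{\rho_r}.$$
By (4) and Lemma 1, the remainder satisfies
$$\|M_2\|\le4\kappa^3\rho_n+5\sqrt2\,\kappa^3\rho_r^{1/4}+\sqrt{\rho_r}\le12\kappa^3\rho_r^{1/4}.$$
Hence $s_{i+2r+G_n+1}(M)\le s_i(I-J(z^\star))+12\kappa^3\rho_r^{1/4}$, and all singular values of $M$ are at most $\zeta+1$.

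For $m\ge1$, Lemmas 3 and 4 bound $\rho_{n-1}\delta_{n,m}$ by $C^{n+m}\pi_{n+m-2}(M)$. This gives (3) after enlarging $C$. For $m=0$, use Lemma 3 with $l=0$. ∎

### A.5 Proof of Theorem 2

Constants and thresholds in this proof depend only on $\kappa$, $\sigma$ and, once it is introduced, $\gamma$. Put
$$\lambda_i=\log(1/\sigma_i),\qquad S_N=\sum_{i\le N}\lambda_i,\qquad L_n=\log(1/\rho_n).$$
Here $\rho_n$ refers to the forward pass with tolerance zero, and $L_n=\infty$ once a root is reached. Taking logarithms in (3) gives
$$\log\frac1{\rho_{n-1}\delta_{n,m}}\ge\sum_{i=1}^{n+m-2r-G_n-3}\min\{\lambda_i,L_r/4\}-c_0(n+m). \tag{11}$$

*Step 1: $L_n\ge c\,n\lambda_n$ for large $n$, with $c>0$.* Apply (11) with $n+1$ iterations, $m=0$ and $r=\lceil n/4\rceil$. For large $n$, at least $n/5$ indices in the sum satisfy $i\ge r$. Both $\lambda_r$ and $L_r\ge2\log(r+1)$ tend to infinity, so
$$L_n\ge\tfrac n6\min\{\lambda_r,L_r/4\}.$$
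By Assumption 3, $\lambda_n=O(\lambda_r)$. The ratios $R_n=L_n/\lambda_n$ therefore satisfy
$$R_n\ge c_1n\min\{1,R_{\lceil n/4\rceil}\}\qquad(n\ge n_1).$$
Enlarge $n_1$ so that $c_1n_1\ge1$ and $\lambda_i>0$ for $i\ge n_1/4$. On the range $n_1/4\le n<n_1$, we have $R_n\ge2\log(n+1)/\lambda_n\ge c_2$ for some $c_2\in(0,1]$. Induction extends this bound to all $n\ge n_1$. Substituting it back gives $R_n\ge c_1c_2n$.

*Step 2: counting updates.* Run the algorithm with tolerance $\varepsilon$. Fix $\gamma\in(0,1)$, and put $N=N_\sigma(\varepsilon^2)$ and $N'=\lceil(1+4\gamma)N\rceil$. Suppose that iterations and extra updates together number more than $N'$.

If the forward pass makes at least $N'$ iterations, take $(n,m)=(N',0)$. Otherwise let $n$ be its final index and take $m=N'-n$. In both cases $\rho_{n-1}\delta_{n,m}>\varepsilon^2$.

Choose $r=\min\{n,\lceil\gamma N\rceil\}$. If $r=\lceil\gamma N\rceil$, then $L_r\ge c\,r\lambda_r$ by Step 1. Otherwise $r$ is the final index of the forward pass, and $L_r\ge\log(1/\varepsilon)>S_{N-1}/2$. In either case Assumption 3 gives $L_r\ge c'N\lambda_{N'}\ge4\lambda_{N'}$ for small $\varepsilon$.

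The upper limit of the sum in (11) is at least $(1+2\gamma)N-O(\log N)\ge(1+\gamma)N$. For small $\varepsilon$ we obtain
$$2\log(1/\varepsilon)>S_N+\gamma N\lambda_N-c_0N'\ge S_N,$$
which contradicts the definition of $N$. The same argument with $N=N_\sigma(\varepsilon)$, $m=0$ and $\rho_{n-1}>\varepsilon$ bounds the forward pass.

The safeguard adds $O(\log N)$ calls. Since $\lambda_i\to\infty$, replacing $\varepsilon$ by $\varepsilon/(2C)$ increases $N$ by at most one for small $\varepsilon$. Theorem 1(i)–(ii) then gives accuracy $\varepsilon$. As $\gamma$ was arbitrary, the proof is complete. ∎

## B Proof of the Lower Bounds

We follow the hidden random matrix method of Simchowitz et al. (2018) and Braverman et al. (2020), with an ensemble adapted to $\sigma$. Call a $d\times d$ matrix *Gaussian* if its entries are independent $\mathcal N(0,1/d)$ variables. We use three standard facts.

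- **(G1)** A Gaussian matrix has norm at most $3$ with probability at least $1-e^{-d/2}$ (Davidson and Szarek, 2001).
- **(G2)** If $x\sim\mathcal N(0,I_j/d)$ and $a\in\mathbb R^j$, then $\Pr(\|a+x\|\le\frac12\sqrt{j/d})\le\Pr(\chi^2_j\le j/4)\le e^{-j/4}$. This is Anderson's inequality followed by a Chernoff bound.
- **(G3)** Suppose a Gaussian matrix $\Gamma$ is probed adaptively through products $\Gamma^\top q$ and $\Gamma w$. Let $P_L$ and $P_R$ project onto the orthogonal complements of the vectors $q$ and $w$ used so far. Given the answers, $\Gamma-P_L\Gamma P_R$ is determined, and $P_L\Gamma P_R$ is distributed as $P_L\tilde\Gamma P_R$ for a fresh Gaussian $\tilde\Gamma$. This follows by induction, since orthogonal components of an isotropic Gaussian vector are independent.

Fix $\mu\in\{1,2\}$ and $\gamma\in(0,1)$. Put $N=\lfloor(1-\gamma)N_\sigma(\varepsilon^\mu)\rfloor$, $d=6N$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. For independent Gaussian $\Gamma$ and $\Theta$, define
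$$J=I+\tfrac1{30}\big(\Gamma\Sigma\Gamma^\top+\sigma_d(\Theta+\Theta^\top)\big),\qquad H(J)=\sum_{i=1}^\mu e_{2i-1}^\top J^{-1}e_{2i},$$
where the $e_i$ are coordinate vectors. By (G1), with probability $1-o(1)$,
$$s_i(I-J)\le\sigma_i/2\ \text{ for all }i,\qquad\text{and hence}\qquad\tfrac12I\preceq J\preceq\tfrac32I. \tag{12}$$

**Lemma 5.** *An algorithm that uses at most $N$ products with $J$ estimates $H(J)$ to accuracy $\varepsilon$ with probability $o(1)$, uniformly over randomized algorithms.*

*Proof.* By conditioning on its seed, we may assume that the algorithm is deterministic. By orthogonalization and padding, we may assume that it makes exactly $N$ orthonormal queries $Q=[q_1,\dots,q_N]$. Put $R=[e_1,\dots,e_{2\mu}]$, $P=I-QQ^\top$ and $j=\lceil\gamma N/2\rceil$. We keep the notation $\lambda_i$, $S_N$ of Appendix A.5.

*Step 1: every answer has a new component.* Condition on $\Theta$. At query $k$, reveal first $\Gamma^\top q_k$ and then $\Gamma w_k$, where $w_k=\Sigma\Gamma^\top q_k$. These determine $Jq_k$.

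Let $P_R$ project onto the orthogonal complement of $w_1,\dots,w_{k-1}$. By (G3), given the past, $P_Rw_k$ is a fixed vector plus $P_R\Sigma P_Rx$, with $x\sim\mathcal N(0,I/d)$. By interlacing, $P_R\Sigma P_R$ has $j$ eigenvalues that are at least $\sigma_{k+j}$. Applying (G2) in the span of the corresponding eigenvectors gives
$$\|P_Rw_k\|\ge\tfrac12\sqrt{j/d}\;\sigma_{k+j},$$
except with probability $e^{-j/4}$.

Now condition also on $\Gamma^\top q_k$. Then $Jq_k$ is a fixed vector plus $\frac1{30}\|P_Rw_k\|P_Lx'$. Here $x'\sim\mathcal N(0,I/d)$, and $P_L$ projects onto the orthogonal complement of $q_1,\dots,q_k$. The orthogonal complement of
$$\operatorname{span}(R,\ q_1,\dots,q_k,\ Jq_1,\dots,Jq_{k-1})$$
has dimension at least $d/2$. Applying (G2) there shows that
$$\operatorname{dist}\big(Jq_k,\operatorname{span}(R,Jq_1,\dots,Jq_{k-1})\big)\ge c_\gamma\sigma_{k+j},$$
except with probability $e^{-j/4}+e^{-d/8}$, where $c_\gamma>0$ depends only on $\gamma$. By a union bound, with probability $1-o(1)$,
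$$\operatorname{vol}[R,JQ]\ge c_\gamma^N\,e^{-S_{N+j}}. \tag{13}$$

*Step 2: sensitivity to the unseen block.* Assume (12) and (13). Let $X=J^{-1}R$. Let $D$ be the block diagonal matrix with $\mu$ blocks $\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$, so that $H(J)=\operatorname{tr}(DR^\top J^{-1}R)$. Put $A=PXDX^\top P$. We have
$$\operatorname{vol}(PX)=\operatorname{vol}[X,Q]\ge(2/3)^{N+2\mu}\operatorname{vol}[R,JQ].$$
The symmetric matrix $A$ has rank $2\mu$, and the product of its nonzero eigenvalues has modulus $|\det D|\operatorname{vol}(PX)^2$. Therefore $\|A\|_F\ge\frac12\operatorname{vol}(PX)^{1/\mu}$.

For small $\varepsilon$, we have $N+j\le(1-\gamma/2)(N_\sigma(\varepsilon^\mu)-1)$. Since $S_k/k$ is nondecreasing,
$$S_{N+j}\le(1-\gamma/2)\,\mu\log(1/\varepsilon).$$
Also $N=o(\log(1/\varepsilon))$ because $\lambda_i\to\infty$, and $\lambda_d=O(S_N/N)=o(\log(1/\varepsilon))$ by Assumption 3. With $t=1/d$, we conclude that for small $\varepsilon$,
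$$\sigma_dt^2\|A\|_F\ge\varepsilon^{1-\gamma/2+o(1)}\ge\varepsilon. \tag{14}$$

*Step 3: resampling.* Let $\tilde\Theta$ be a fresh Gaussian matrix and set
$$\Theta'=\Theta+P\big((\sqrt{1-t^2}-1)\Theta+t\tilde\Theta\big)P .$$
Define $J'$ from $(\Gamma,\Theta')$ as $J$ is defined from $(\Gamma,\Theta)$. The output $\hat H$ of the algorithm is determined by $\Gamma$ and the products $\Theta q_k$, $\Theta^\top q_k$. Given these, $\Theta$ and $\Theta'$ have the same law by (G3). So $(\hat H,J')$ has the same law as $(\hat H,J)$, and it suffices to bound $\Pr(|\hat H-H(J')|\le\varepsilon)$.

Let $\Delta=J'-J$, so that $\Delta=P\Delta P$. With probability $1-o(1)$, we have $\|\Delta\|\le\frac25\sigma_dt$ and $\|J'^{-1}\|\le2$. The resolvent identity gives
$$H(J')=H(J)-\langle A,\Delta\rangle+\langle A,\Delta J'^{-1}\Delta\rangle ,$$
with the trace inner product. The nuclear norm of $A$ is at most $2\|A\|_F$, so the last term has modulus at most $\sigma_dt^2\|A\|_F$.

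By (14), success then requires $\langle A,\Delta\rangle$ to lie in an interval of length $4\sigma_dt^2\|A\|_F$ determined by $(\Gamma,\Theta)$. Given $(\Gamma,\Theta)$, this variable is Gaussian with standard deviation $\sigma_dt\|A\|_F/(15\sqrt d)$. It lies in that interval with probability $O(t\sqrt d)=o(1)$. ∎

**Proof of Theorem 3.** *(i)* Take $\mu=2$. For $z=(x,y)\in\mathbb R^d\times\mathbb R$, let
$$g_\theta(z)=(Jx-e_4-\theta e_2,\ y-\theta),\qquad\mathcal L(z)=e_1^\top x+y\,e_3^\top x,$$
with $\theta=0$ and $z_0=0$. Under (12), $g_\theta$ is the gradient of a strongly convex quadratic. On $\Omega$ we have $\|z\|\le4$ and $\|\nabla\mathcal L\|\le5$, and the problem belongs to $\mathcal P(\kappa,\sigma)$. Its hypergradient is $H(J)$. Each oracle call, even at another value of $\theta$, can be answered with one product with $J$. An algorithm that performed the task with $N$ calls would thus succeed with probability at least $1/2-o(1)$ on the random problem, contradicting Lemma 5.

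*(ii)* Take $\mu=1$, $g_\theta(z)=Jz-e_4-\theta e_2$ and $\mathcal L(z)=e_1^\top z$, again with $\theta=0$ and $z_0=0$. An $\varepsilon$-accurate root gives an $\varepsilon$-accurate estimate of $e_3^\top J^{-1}e_4$. The law of $J$ is invariant under permutations of the coordinates, so Lemma 5 applies to this entry too.

*(iii)* Use the problem of (ii). The input $\nabla\mathcal L=e_1$ and the oracle $J$ of the linear solver do not depend on the root finder. Its output $w$ must satisfy $|w^\top e_2-H(J)|\le\varepsilon$. By Lemma 5, each of the two stages has probability $o(1)$ of being correct within $N$ calls. If the method is correct within $2N$ calls, then one stage is correct within $N$ calls. This has probability $o(1)$.

In each case $\gamma$ is arbitrary, which gives the stated bounds. ∎

## C Proof of Proposition 1

The first two coordinates start at the solution. All steps and residuals therefore lie on the third axis, and $B$ stays block diagonal. The regular updates change only its last entry, while the extra updates change only its leading $2\times2$ block. From now on $B$ denotes this block. Put
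$$A=\operatorname{diag}(1,\tfrac12),\qquad \ell=(1,\tfrac12)^\top,\qquad b=(1,\tfrac14)^\top .$$
The error of the SHINE direction is $|\ell^\top(B^{-1}-A^{-1})b|$.

**Adjoint Broyden.** Write $B^\top=A(I+E)$. An extra update replaces $E$ by $E(I-vv^\top/\|v\|^2)$, where $v=(I+E)^{-1}(1,1)^\top$. By induction, after $k$ updates the first row of $E$ is zero and the second is $c_k(-x_k,1)$, with $c_0=1$ and $x_0=0$. The next direction is $v=(1,x_{k+1})^\top$, and
$$1-x_{k+1}=\frac{c_k}{1+c_k}(1-x_k),\qquad c_{k+1}=c_k\frac{1+x_kx_{k+1}}{1+x_{k+1}^2}\ge c_k\Big(1-\frac{x_{k+1}-x_k}2\Big).$$
The sequence $(x_k)$ increases within $[0,1)$, so $c_k\ge1-\frac12\sum_i(x_{i+1}-x_i)\ge\frac12$. The error after $k$ updates is $(1-x_{k+1})/4\ge3^{-k-1}/4\ge3^{-k-3}$.

**BFGS.** Put $\tilde B=A^{-1/2}BA^{-1/2}$, $\tilde\ell=A^{-1/2}\ell=(1,1/\sqrt2)^\top$ and $\tilde b=A^{-1/2}b=(1,\sqrt2/4)^\top$. The polar angle $\omega$ of $\tilde b$ satisfies $\cos^2\omega=8/9$. An extra update is the BFGS update of $\tilde B$ with the pair $(e,e)$, where $e=\tilde B^{-1}\tilde b$. Hence after $k$ updates
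$$\tilde B^{-1}=I-c_kw_kw_k^\top,\qquad w_k=(-\sin\omega_k,\cos\omega_k)^\top,$$
with $c_0=\frac12$ and $\omega_0=0$. Inductively $c_k\in(0,1)$, and the angle $\omega_{k+1}$ of $e=\tilde b-c_k(w_k^\top\tilde b)w_k$ lies in $[\omega_k,\omega]$.

Let $\psi_k=\omega_{k+1}-\omega_k$. The identities $\det\tilde B_+=\det\tilde B\cdot\|e\|^2/(e^\top\tilde Be)$ and $w_{k+1}^\top e=0$ give
$$c_{k+1}=c_k\cos^2\psi_k,\qquad w_{k+1}^\top\tilde b=c_k\cos\psi_k\;w_k^\top\tilde b .$$
Since $\prod_k\cos\psi_k\ge\cos(\sum_k\psi_k)\ge\cos\omega$, we get $c_k\ge\frac49$ and $w_k^\top\tilde b\ge\frac13(\frac49)^k$. Also $w_k^\top\tilde\ell\ge\cos\omega/\sqrt2-\sin\omega=\frac13$. The error is
$$c_k\,(w_k^\top\tilde\ell)(w_k^\top\tilde b)\ge\tfrac4{81}\big(\tfrac49\big)^k\ge3^{-k-3}. \qquad ∎$$
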